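# A STABILITY CRITERION FOR SIGN-SIGN LMS WITH I.I.D. INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The divergent trajectories of sign-sign LMS simulated by Anderson, Mareels, Sethares and Johnson escape along 45° lines. This paper asks why, and shows that for i.i.d. inputs the drift along the single direction $(1,\dots,1)$ decides global stability. Suppose that the input takes both signs and that the sum of $n$ samples is almost surely nonzero, and put

$$\gamma=E[\operatorname{sgn}(x_1)\operatorname{sgn}(x_1+\dots+x_n)].$$

The mean norm of the $n$-tap parameter error falls below a fixed bound, in a time proportional to the initial error, if and only if $\gamma>0$. If $\gamma<0$, the error escapes along $\pm(1,\dots,1)$ at $|\gamma|$ stepsizes per sample, with high probability from deep inside a cone of initial conditions, and almost surely under a mild support condition. No moments, density or small stepsize are required. Divergence needs at least five taps, and five suffice even for a bounded input of zero mean.

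## 1. INTRODUCTION

When an $n$-tap filter is identified by the sign-sign variant of LMS, the parameter error obeys

$$\theta_{k+1}=\theta_k-\mu\,\operatorname{sgn}(X_k)\operatorname{sgn}(X_k'\theta_k+\nu_k).\tag{1.1}$$

Here $\mu>0$ is the stepsize, $X_k=(x_k,\dots,x_{k-n+1})'$ is the content of a delay line, and $\nu_k$ is a disturbance, which may be zero. Unlike LMS, this recursion can diverge at every stepsize under a persistently exciting input, as the deterministic examples of [2] show.

The global stability results for random inputs concern special distributions. Anderson, Mareels, Sethares and Johnson [1] treat zero mean Gaussian inputs by averaging, and further Gaussian bounds appear in [4]. The closest work to the present paper is [3], which proves convergence for certain white inputs, notably Gaussian and uniform ones. For general inputs there is a local test [5], based on the eigenvalues of the matrix $E[\operatorname{sgn}(X_k)X_k']$, which also governs the signed regressor algorithm [6]. In optimization the update (1.1) is known as signSGD. Least squares counterexamples without the delay line structure are given in [7], and the harm done by a gap between mean and median is studied in [8].

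Our starting point is the divergent simulation in [1]. Its trajectories leave along two 45° arms, and the problem of proving divergence is left open there. The input is described as dependent, but with the stated transition probabilities its switching chain has equal rows, so that it is in fact i.i.d. This raises a question which seems not to have been asked. *For an arbitrary i.i.d. input, is the 45° line the only place where stability can be lost?*

The answer is yes, and it yields a necessary and sufficient condition in the form of one scalar inequality. The condition differs from the local test. Every nonzero i.i.d. input of zero mean passes that test, yet some of these inputs drive (1.1) to infinity with probability one.

Section 2 relates the algorithm to its averaged equation at a fixed stepsize, allowing for the overlap of successive regressors. Section 3 contains the main inequality, which shows that the averaged equation follows a scalar motion up to a bounded error. Section 4 proves the criterion for the algorithm itself. Section 5 finds the shortest unstable filter, treats long filters, and returns to the example of [1].

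## 2. STOCHASTIC AVERAGING WITH A FIXED STEPSIZE

Throughout, $n\ge2$, $\operatorname{sgn}0=0$, and $\mathbf 1=(1,\dots,1)'$. The line spanned by $\mathbf 1$ is the *diagonal*. A bar denotes the mean of the entries of a vector, and $y(\theta)=\theta-\bar\theta\mathbf 1$. We write $E[Y;A]$ for $E[Y1_A]$.

**Assumption 1:** The $x_k$ are i.i.d. The probabilities $p=P(x_k>0)$ and $q=P(x_k<0)$ are positive, and $p+q=1$.

**Assumption 2:** The $\nu_k$ are i.i.d. and independent of the input, and $\theta_0$ is deterministic.

Remark: Finite alphabets, which [1] excludes, are permitted. An input of one sign is of no interest, since then $y(\theta_k)$ never changes.

Let $X=(x_1,\dots,x_n)'$ be a generic regressor, $s=\operatorname{sgn}X$ and $S=x_1+\dots+x_n$. The averaged update of [1] is $f_{av}(\theta)=E[s\operatorname{sgn}(X'\theta)]$. To allow for atoms, call a Borel function $a:\mathbb R^n\to[-1,1]$ a *selection for $\theta$* if $a(x)=\operatorname{sgn}(x'\theta)$ whenever $x'\theta\ne0$, and put

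$$F(\theta)=\{E[s\,a(X)]:a\text{ is a selection for }\theta\}.\tag{2.1}$$

This set contains $f_{av}(\theta)$. It contains nothing else if the input has no atoms and $\theta\neq0$. Let

$$\Gamma=\{(u,f):\|u\|=1,\ f\in F(u)\}.$$

Dividing $\theta_k$ and $\nu_k$ by $\mu$, we take $\mu=1$ in this section and in the proofs of Section 4. The letters $c,C$ denote positive constants which may change from line to line. In the final bounds they depend only on $n$ and on the laws of $x_k$ and $\nu_k/\mu$. In particular, they are independent of $\mu$ when there is no disturbance.

Write (1.1) as $\theta_{k+1}=\theta_k-\xi_k$, and let $\mathcal F_k=\sigma(x_j,\nu_j:j<k)$. The first regressor that is independent of $\mathcal F_k$ is $X_{k+n-1}$, so we consider the delayed drift

$$d_k=E[\xi_{k+n-1}\mid\mathcal F_k].$$

**Proposition 1:** Under Assumptions 1 and 2, $\Gamma$ is compact. Let $A$ be a closed subset of the unit sphere, and let $h$ be continuous on $A\times[-1,1]^n$, with $h(u,f)>0$ for $u\in A$ and $f\in F(u)$. Then there are $c,R>0$ such that, almost surely,

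$$h(\theta_k/\|\theta_k\|,d_k)\ge c\quad\text{whenever }\|\theta_k\|\ge R\text{ and }\theta_k/\|\theta_k\|\in A.$$

**Proof:** Suppose that functions $a_m$ with values in $[-1,1]$ converge to $\operatorname{sgn}(x'u)$ at every $x$ with $x'u\ne0$. A subsequence converges weakly in $L^2$ of the law of $X$, and the limit has a version which is a selection for $u$. Hence all limit points of $E[s\,a_m(X)]$ lie in $F(u)$. Applied to selections for $u_m\to u$, this shows that the bounded set $\Gamma$ is closed.

Since $\|\theta_{k+n-1}-\theta_k\|_\infty\le n$, conditioning on $X_{k+n-1}$ gives $d_k=E[s\,a(X)]$, where $|a|\le1$ and, with $\theta=\theta_k$,

$$|a(x)-\operatorname{sgn}(x'\theta)|\le2P(|\nu_0|\ge|x'\theta|-n\|x\|_1).\tag{2.2}$$

If the assertion failed, there would be pairs $(\theta^m,a_m)$ obeying (2.2), with $\|\theta^m\|\to\infty$, directions $u_m\to u$ in $A$, and $\limsup h(u_m,E[s\,a_m])\le0$. By (2.2) the first paragraph applies to $a_m$, which contradicts the hypothesis on $h$. ∎

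Three standard devices will be used with this result. First, for a Lipschitz function $V$, put

$$U_k=E[V(\theta_{k+n-1})\mid\mathcal F_k].\tag{2.3}$$

Then $|U_k-V(\theta_k)|\le C$ and $|U_{k+1}-U_k|\le C$. If the Hessian of $V$ is $O(1/\|\theta_k\|)$ within distance $n^{3/2}$ of $\theta_k$, Taylor's formula gives

$$\begin{aligned}E[U_{k+1}-U_k\mid\mathcal F_k]&=E[V(\theta_{k+n})-V(\theta_{k+n-1})\mid\mathcal F_k]\\&=-\nabla V(\theta_k)'d_k+O(1/\|\theta_k\|).\end{aligned}\tag{2.4}$$

We call this quantity the drift of $U_k$.

Second, as in [9], if $|\Delta|\le C$ and $E[\Delta\mid\mathcal F_k]\le-c$, then for small $\lambda>0$,

$$E[e^{\lambda\Delta}\mid\mathcal F_k]\le e^{-\lambda c/2}.\tag{2.5}$$

Third, if $w_k$ is $\mathcal F_k$-measurable and $\|w_k\|\le C(k+1)^b$ with $b=0$ or $1$, then

$$\sum_{k<N}w_k'(\xi_{k+n-1}-d_k)=o(N^{b+1})\quad\text{a.s.}\tag{2.6}$$

Indeed, the terms in each residue class modulo $n$ are martingale differences, to which the strong law applies.

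## 3. THE AVERAGED EQUATION WITH I.I.D. INPUTS

In this section subscripts index the entries of a vector. Define

$$\gamma=E[s_1\operatorname{sgn}S]=E[\bar s\operatorname{sgn}S],\qquad\tau=E[\,|\bar s|\,;S=0].\tag{3.1}$$

Thus $f_{av}(\mathbf 1)=\gamma\mathbf 1$. The correction $\tau$ accounts for ties. It vanishes for every law without atoms, and for every alphabet in which no $n$ symbols, with repetition allowed, sum to zero.

Fix $\theta$ and a selection $a$, and let $f=E[s\,a(X)]$. Let $X^{ij}$ be $X$ with entries $i$ and $j$ exchanged. We first show that the entries of $\theta$ never drift apart. The argument is the familiar one by which the Chow parameters of a threshold function are ordered like its weights. For that subject, and for the resampling argument used in Lemma 2, see [10].

**Lemma 1:** Under Assumption 1, if $\theta_i>\theta_j$ then

$$f_i-f_j=E[\,|a(X)-a(X^{ij})|\,;s_i\ne s_j]\ge0.\tag{3.2}$$

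**Proof:** Exchangeability gives $f_i-f_j=\frac12E[(s_i-s_j)(a(X)-a(X^{ij}))]$. When $s_i\ne s_j$, the number $(X-X^{ij})'\theta=(x_i-x_j)(\theta_i-\theta_j)$ has the sign of $s_i-s_j$. Since $x'\theta>z'\theta$ implies $a(x)\ge a(z)$, the integrand is nonnegative, and (3.2) follows. ∎

The total rate at which the entries approach one another is therefore

$$D=\sum_{\theta_i>\theta_j}(f_i-f_j)\ge0.$$

This does not by itself reduce the problem to the diagonal, because $D$ can vanish on an open set. The next lemma is the key step. It says that the drift of $|\bar\theta|$ can differ from its diagonal value only in proportion to $D$.

**Lemma 2:** Let Assumption 1 hold, let $\theta\ne0$, and put $K=2n/(pq)^3$. If $\bar\theta\ne0$, then

$$|\bar f\operatorname{sgn}\bar\theta-\gamma|\le\tau+KD.\tag{3.3}$$

If $\bar\theta=0$, then $KD\ge1$.

**Proof:** Since $\bar f=E[\bar s\,a(X)]$, inequality (3.3) follows from

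$$E[\,|a(X)-\operatorname{sgn}(\bar\theta S)|\,;S\ne0]\le KD.\tag{3.4}$$

Replacing $(\theta,a)$ by $(-\theta,-a)$ changes none of these statements, so there are two cases.

*Case 1: all entries of $\theta$ are nonnegative.* Generate $X$ by drawing $n$ labelled samples and placing them in the $n$ positions in uniformly random order. Condition on the values of the samples. If they have one sign, then $a(X)=\operatorname{sgn}S$. Suppose therefore that both signs occur and that $S\ne0$.

Call $\theta_i$ the weight of the sample in position $i$. For two samples $u,v$ of opposite sign, let $T_{uv}$ exchange their positions if their weights differ, and do nothing otherwise. In either case their weights are exchanged. Each $T_{uv}$ is an involution on the arrangements, so it preserves the uniform distribution. By (3.2),

$$E\sum_{\{u,v\}}|a(T_{uv}X)-a(X)|=D,\tag{3.5}$$

where the sum is over pairs of opposite sign and the expectation is unconditional.

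These pairs form a connected bipartite graph on the samples. Choose a spanning tree and an ordering of its edges, using only the signs of the samples. The product of the transpositions along the edges of a tree is an $n$-cycle [11], since each factor merges two cycles. Apply the corresponding $n-1$ maps $T_{uv}$ in order, and perform this round $n-1$ times.

Consider the $n$ arrangements obtained after $0,1,\dots,n-1$ rounds. In them, each sample receives each of $\theta_1,\dots,\theta_n$ once. The corresponding values of $X'\theta$ therefore sum to $n\bar\theta S$. One of them has the sign of $S$, and at that arrangement $a=\operatorname{sgn}S$.

Consequently $|a(X)-\operatorname{sgn}S|$ is at most the total variation of $a$ along the walk. Every arrangement on the walk is uniformly distributed, and each pair is used at most $n-1$ times. By (3.5), the left side of (3.4) is at most $(n-1)D$.

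*Case 2: $\theta$ has entries of both signs.* Put

$$\kappa_l=\operatorname{Cov}(s_l,a(X))=f_l-(p-q)Ea(X).$$

When $\theta_l\ne0$, the function $a\operatorname{sgn}\theta_l$ is nondecreasing in $x_l$, so $\kappa_l\theta_l\ge0$. Hence

$$\sum_{\theta_l\ne0}|\kappa_l|\le\sum_{\theta_i>0>\theta_j}(\kappa_i-\kappa_j)\le D.$$

By the same monotonicity, replacing a sample conditioned to be positive in position $l$ by an independent one conditioned to be negative changes $a$ by $|\kappa_l|/(2pq)$ in absolute mean. Two samples of equal sign can be compared through a third of the opposite sign. Thus resampling $x_l$ changes $a$ by at most $|\kappa_l|/(pq)$ in absolute mean. Resample, one at a time, all entries with $\theta_l\ne0$. The resulting vector $\tilde X$ satisfies

$$E|a(X)-a(\tilde X)|\le D/(pq),\tag{3.6}$$

and $\tilde X'\theta$ is independent of $X$.

Let $P_\pm=P(\pm X'\theta>0)$. If $\theta_l\neq0$ and the other entries are fixed, at most one value of $x_l$ makes $X'\theta$ vanish. So $P_++P_-\ge\min(p,q)\ge pq$. Changing the sign of $(\theta,a)$ if necessary, assume $P_+\ge pq/2$. Restricting (3.6) to the event $\tilde X'\theta>0$ gives

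$$2P_-\le\eta:=E[1-a(X)]\le2D/(pq)^2.$$

The inner products of $\theta$ with the $n$ cyclic shifts of $X$ sum to $n\bar\theta S$. If $\bar\theta\ne0$, this gives $P(\bar\theta S<0)\le nP_-$. The left side of (3.4) is then at most

$$\eta+2nP_-\le(n+1)\eta\le KD.$$

If $\bar\theta=0$, a positive inner product forces a negative one among the shifts. Then $pq/2\le P_+\le nP_-\le nD/(pq)^2$, which gives $KD\ge1$. ∎

We can now describe all solutions of the averaged differential equation. A solution means a Lipschitz curve with $-\dot\theta\in F(\theta)$ almost everywhere. For inputs without atoms this is $\dot\theta=-f_{av}(\theta)$ away from the origin. Put $G(\theta)=\sum_{i<j}|\theta_i-\theta_j|$.

**Proposition 2:** Under Assumption 1, every difference $|\theta_i-\theta_j|$ is nonincreasing along every solution. If the solution does not vanish on $(0,t)$, then

$$\Big|\,|\bar\theta(t)|-|\bar\theta(0)|+\gamma t\,\Big|\le\tau t+KG(\theta(0)).\tag{3.7}$$

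**Proof:** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Lemma 1 therefore gives the first assertion, and also $\dot G=-D$ almost everywhere. Lemma 2 gives

$$\Big|\frac{d}{dt}|\bar\theta|+\gamma\Big|\le\tau-K\dot G$$

for almost every time at which $\theta\neq0$. On the set where $\bar\theta=0$, this uses $|\gamma|\le1\le KD$. Integration yields (3.7). ∎

If $\gamma>\tau$, every solution thus reaches the origin by time $(|\bar\theta(0)|+KG(\theta(0)))/(\gamma-\tau)$, and stays there. If $\gamma=\tau=0$, every solution is bounded.

If $\gamma<0$ and $\tau=0$, a solution which avoids the origin stays within a bounded distance of one of the two moving points $\pm|\gamma|t\mathbf 1$. The only solutions that leave the origin are $\pm|\gamma|(t-t_0)_+\mathbf 1$. In this case there are exactly two arms, and they appear at 45° in every coordinate plane.

## 4. THE ALGORITHM WITH I.I.D. INPUTS

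Say that (1.1) *converges in linear time* if there is a $C$ such that, for every $\theta_0$,

$$E\|\theta_k\|\le C\mu\quad\text{for all }k\ge C\|\theta_0\|/\mu.$$

When $\gamma<-\tau$, say that a trajectory *diverges along the diagonal* if $\theta_k/\|\theta_k\|$ tends to $\mathbf 1/\sqrt n$ or to $-\mathbf 1/\sqrt n$, and all limit points of $|\bar\theta_k|/(\mu k)$ lie within $\tau$ of $|\gamma|$. For $\tau=0$ this means that $\theta_k/k\to\pm\mu|\gamma|\mathbf 1$.

**Proposition 3:** Let Assumptions 1 and 2 hold, and let $\mu>0$ be arbitrary.

(a) If $\gamma>\tau$, then (1.1) converges in linear time, and for all $k$,

$$E\exp(c\|\theta_k\|/\mu)\le C+C\exp(C\|\theta_0\|/\mu-ck).$$

(b) If $\gamma<-\tau$, the trajectory diverges along the diagonal with probability at least

$$1-C\exp\{-c(|\bar\theta_0|-C\|y(\theta_0)\|)/\mu\}.$$

(c) The probability in (b) equals one in either of the following cases:

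- (i) the law of $\nu_k$ has unbounded support;
- (ii) $\nu_k\equiv0$, the support of $x_k$ accumulates at zero from both sides, and no entry of $\theta_0/\mu$ is an integer.

(d) If $\gamma=\tau=0$, then $\theta_k/k\to0$ almost surely, but (1.1) does not converge in linear time.

In particular, when $\tau=0$, the algorithm converges in linear time if and only if $\gamma>0$.

Remark: Parts (a) and (b) also hold for the averaged recursion $\theta^a_{k+1}=\theta^a_k-\mu f_{av}(\theta^a_k)$ of [1]. In the proof, take $U_k=V(\theta_k^a)$ and $d_k=f_{av}(\theta^a_k)$.

**Proof:** For $(u,f)\in\Gamma$, Lemma 1 gives

$$y(u)'f=\frac1n\sum_{i<j}(u_i-u_j)(f_i-f_j)\ge0,\tag{4.1}$$

with equality only if $D=0$. In the case of equality, Lemma 2 gives $\bar u\ne0$ and $|\bar f\operatorname{sgn}\bar u-\gamma|\le\tau$.

Compactness of $\Gamma$ now has two consequences. First, if $|\gamma|>\tau$, then for all large $L$,

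$$\operatorname{sgn}(\gamma)\,\bar u\bar f+L\,y(u)'f>0\quad\text{on }\Gamma,\tag{4.2}$$

because the relatively open sets on which this holds increase with $L$ and cover $\Gamma$. Second, for each $\varepsilon>0$,

$$|\bar f\operatorname{sgn}\bar u-\gamma|<\tau+\varepsilon\quad\text{for }(u,f)\in\Gamma\text{ with }\|y(u)\|\text{ small enough}.\tag{4.3}$$

Write $y_k=y(\theta_k)$. Proposition 1, applied to $h=y(u)'f+\varepsilon$, gives $y_k'd_k\ge-\varepsilon\|\theta_k\|-C_\varepsilon$. Also $\|\theta_k\|=O(k)$, and

$$\|y_{k+n}\|^2-\|y_{k+n-1}\|^2=-2y_k'\xi_{k+n-1}+O(1).$$

Summing, using (2.6), and letting $\varepsilon\to0$, we obtain in all cases

$$\|y_k\|=o(k)\quad\text{a.s.}\tag{4.4}$$

*Part (a).* In (2.3) take the norm $V(\theta)=(\bar\theta^2+L\|y(\theta)\|^2)^{1/2}$. By (4.2), $\nabla V(u)'f>0$ on $\Gamma$. By Proposition 1 and (2.4), $U_k$ has drift at most $-c$ when $\|\theta_k\|$ is large. Then (2.5) gives

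$$Ee^{\lambda U_{k+1}}\le e^{-\lambda c/2}Ee^{\lambda U_k}+C.$$

Iteration proves the stated bound, and Jensen's inequality gives convergence in linear time.

*Part (b).* Define

$$W(\theta)=|\bar\theta|-L\|y(\theta)\|^2/|\bar\theta|\quad\text{if }L\|y(\theta)\|^2<\bar\theta^2,$$

and $W=0$ elsewhere. This function is Lipschitz, and $|\bar\theta|-\sqrt L\|y(\theta)\|\le W\le|\bar\theta|$. On the cone where it is positive,

$$-\nabla W(u)'f=-\Big(1+\frac{L\|y(u)\|^2}{\bar u^2}\Big)\bar f\operatorname{sgn}\bar u+\frac{2L\,y(u)'f}{|\bar u|}.\tag{4.5}$$

Fix $L$ so large that (4.2) holds and that, by (4.1) and (4.3), the right side of (4.5) is positive for $(u,f)\in\Gamma$ with $u$ in the closed cone.

Take $V=W$ in (2.3). Proposition 1 and (2.4) supply an $R$ such that $U_k$ has drift at least $c$ whenever $W(\theta_k)\ge R$. Let $T$ be the first $k$ with $W(\theta_k)<R+ck/2$. By (2.5), the process $\exp\{-\lambda(U_k-ck/2)\}$, stopped at $T$, is a supermartingale. At a finite $T$ its value is at least $e^{-\lambda(R+C)}$. Hence

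$$P(T<\infty)\le Ce^{-\lambda W(\theta_0)}.\tag{4.6}$$

The event $T=\infty$ is contained in $\mathcal E=\{\liminf|\bar\theta_k|/k>0\}$. On $\mathcal E$ the sign of $\bar\theta_k$ is eventually constant, and by (4.4) the direction of $\theta_k$ converges to $\pm\mathbf 1/\sqrt n$. By (4.3) and Proposition 1, all limit points of $\bar d_k\operatorname{sgn}\bar\theta_k$ then lie within $\tau$ of $\gamma$. Finally, (2.6) gives

$$\bar\theta_N=-\sum_{k<N}\bar d_k+o(N).\tag{4.7}$$

So almost every trajectory in $\mathcal E$ diverges along the diagonal.

*Part (c).* The proof of (4.6) applies conditionally from any finite stopping time. Choose $R_1$ so that $\mathcal E$ has conditional probability at least $1/2$ once $W(\theta_k)\ge R_1$.

Now use in (2.3) the Lipschitz function

$$V(\theta)=\max\{3L\|y(\theta)\|^2-\bar\theta^2,\ L\|y(\theta)\|^2/2\}^{1/2}.$$

On the cone $\bar\theta^2\le2L\|y(\theta)\|^2$, away from the origin, the first term is strictly the larger, and $\nabla V(u)'f>0$ by (4.2). So the nonnegative process $U_k$ has drift at most $-c$ while $\theta_k$ is in this cone and $\|\theta_k\|\ge R_2$, for a large $R_2$. It must leave that region in finite time. Outside the cone, $W\ge|\bar\theta|/2\ge c\|\theta\|$. Enlarging $R_2$, we conclude that from any time onward the trajectory almost surely reaches $\{W\ge R_1\}$ or $\{\|\theta\|<R_2\}$.

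It suffices to show that from the second set the first is reached with conditional probability at least some $c_0>0$, which may depend on $\theta_0$. For then $P(\mathcal E\mid\mathcal F_k)\ge c_0/2$ for all $k$, and Lévy's zero-one law gives $P(\mathcal E)=1$.

In case (i), prescribe a long block of inputs in a bounded positive interval, together with sufficiently large disturbances of one sign. After $n-1$ steps all updates equal $\mathbf 1$, or all equal $-\mathbf 1$, and the claim follows.

In case (ii), note that $n\ge5$ by inequality (5.1) below, whose proof is independent of this section. The iterates lie in $\theta_0+\mathbb Z^n$, so their entries are bounded away from zero. Prescribe $N+n-1$ inputs with the periodic sign pattern $+,-,-,-$. Require each positive sample to exceed $M$ times every earlier positive sample in the block, and $M$ times the modulus of every negative one. This event has positive probability for every $N$ and $M$.

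Given $N$, take $M$ so large that, once the block fills the delay line, its newest positive sample determines the sign of the error. The position $i$ of that sample cycles through $1,2,3,4$. The vector $z$ of the first four entries of $\theta$ then obeys

$$z\leftarrow z+\operatorname{sgn}(z_i)(\mathbf 1-2e_i),\tag{4.8}$$

where $e_i$ is the $i$th unit vector, and entries of $\theta$ four places apart receive equal increments. We say that entry $i$ is *tested* at this step. We claim that $W\to\infty$ under this deterministic rule.

An entry changes by an even integer between its tests. We can therefore choose fixed $b_i\in(-1,1)$ such that $\zeta_i=z_i-b_i$ is an odd integer at every test of $i$. At those times $\zeta_i$ and $z_i$ have the same sign. A step of (4.8) increases

$$\Big(\sum_{j=1}^4\zeta_j\Big)^2-2\|\zeta\|^2$$

by $8|\zeta_i|-4\ge4$. Hence $|\bar z|\to\infty$.

Over four steps, $z_i-z_j$ changes by $-2(\epsilon_i-\epsilon_j)$, where $\epsilon_i,\epsilon_j$ are the signs found at the two tests. If $z_i-z_j>6$ at the start, then $\epsilon_i\ge\epsilon_j$. All differences therefore stay bounded, and $W\to\infty$ as claimed. Only finitely many points of $\theta_0+\mathbb Z^n$ can start this motion, so one $N$ serves for all of them.

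*Part (d).* Fix $\varepsilon>0$. By (4.3), (4.4) and Proposition 1, we have $|\bar d_k|\le\varepsilon$ for all large $k$ with $|\bar\theta_k|>\varepsilon k$. Apply (4.7) over the last stretch before time $N$ on which both conditions hold. This gives $|\bar\theta_N|\le2\varepsilon N+o(N)$, and so $\theta_k/k\to0$.

For large $L$, the right side of (4.5) exceeds $-2\varepsilon$ on the closed cone. With $V=W$, the process $U_k$ thus has drift at least $-2\varepsilon$ whenever it is at or above some level $R$. It follows that $\max(U_k,R)$ always has drift at least $-2\varepsilon$. Starting from $\theta_0=r\mathbf 1$, we get

$$E|\bar\theta_k|\ge r-2\varepsilon k-C_\varepsilon.$$

Since $\varepsilon$ and $r$ are arbitrary, convergence in linear time is impossible. ∎

## 5. STABLE AND UNSTABLE INPUTS

We now write $\gamma_n$ and $\tau_n$ to show the dependence on the filter length. The first result identifies the worst input having given sign probabilities. Reversing the sign of the input changes neither number, so we may suppose that $q\ge p$.

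**Proposition 4:** Under Assumption 1, with $q\ge p$,

$$\gamma_n-\tau_n\ge1-2q+2q^n.\tag{5.1}$$

Equality holds if every positive value of the input exceeds $n-1$ times the modulus of every negative value. Consequently $\gamma_n>\tau_n$ whenever $n\le4$, and for all $n$ when $p=q$. For each $n\ge5$ there is a zero mean input with $\gamma_n<0=\tau_n$ whose density is smooth, compactly supported and positive near zero.

**Proof:** We have $\gamma_n-\tau_n=E[\bar s\,b]$, where $b=\operatorname{sgn}S$ if $S\ne0$, and $b=-\operatorname{sgn}\bar s$ otherwise. Given that $j$ samples are positive, represent $S$ as

$$S_j=P_1+\dots+P_j-N_{j+1}-\dots-N_n.$$

Here the $P_i$ and $-N_i$ are independent samples conditioned to be positive and negative, respectively. The sequence $S_j$ is strictly increasing, with $S_0<0<S_n$. As a function of $j$, $b$ is therefore a step from $-1$ to $1$, or the average of two such steps.

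A step just after $j=t$, where $0\le t\le n-1$, contributes

$$g_t=p-q+2\sum_{j\le t}\binom njp^jq^{n-j}(1-2j/n).$$

This sequence first increases and then decreases, so its minimum is at an end point. Now $g_0=1-2q+2q^n$, and

$$g_{n-1}-g_0=2[(q-p)-(q^n-p^n)]\ge0.$$

This proves (5.1). In the stated equality case the step is always at $t=0$.

For $n\le4$, the bound is at least $\min_q(1-2q+2q^4)=1-\frac32\,4^{-1/3}>0.05$. For $p=q$ it equals $2^{1-n}$.

For $n\ge5$, take a smooth density with mass $2/3$ in $(-1,0)$ and mass $1/3$ in $(n-1,n)$. Then

$$\gamma_n=2(2/3)^n-1/3\le-17/243.$$

Mixing in another law with weight $1/(40n)$ changes $\gamma_n$ by at most $1/20<17/243$. Choose that law to have a smooth compactly supported density, positive near zero, with a mean that makes the mean of the mixture zero. ∎

Remark: For an i.i.d. input of zero mean, $E[\operatorname{sgn}(X)X']=E|x_1|\,I$, so the local test of [5] is passed. Nevertheless, with the input just constructed and a Gaussian disturbance, Proposition 3(c) gives almost sure divergence for every $\mu>0$, even from $\theta_0=0$. Centering a continuous i.i.d. input at its median guarantees stability at all lengths. Centering it at its mean does not.

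For long filters the criterion reduces to a condition on moments. Put $m=E\operatorname{sgn}x_1$.

**Proposition 5:** Let Assumption 1 hold. If $E|x_1|<\infty$ and $Ex_1\ne0$, then $\gamma_n\to m\operatorname{sgn}(Ex_1)$ and $\tau_n\to0$. If the input has no atoms, zero mean, variance $\sigma^2$ and a finite third absolute moment, then

$$\sigma\sqrt{2\pi n}\;\gamma_n\to2E|x_1|-\frac{m\,Ex_1^3}{3\sigma^2}.\tag{5.2}$$

**Proof:** The first statement follows from the law of large numbers. For the second, let $H_N$ be the distribution function of a sum of $N=n-1$ samples, so that

$$\gamma_n=E[s_1(1-2H_N(-x_1))].$$

For a nonlattice law with zero mean and finite third absolute moment, [12, XVI.4, Theorem 1] states that, uniformly in $z$,

$$H_N(\sigma\sqrt Nz)=\Phi(z)+\frac{Ex_1^3}{6\sigma^3\sqrt N}(1-z^2)\Phi'(z)+o(N^{-1/2}),$$

where $\Phi$ is the standard normal distribution function. Substitute $z=-x_1/(\sigma\sqrt N)$, multiply by $\sqrt N$, and use dominated convergence. ∎

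Thus a zero mean input of this kind destabilizes all sufficiently long filters if

$$m\,Ex_1^3>6\sigma^2E|x_1|.$$

Such inputs exist. Start with a compactly supported density of zero mean with $m>0$, mix in with weight $\varepsilon$ a uniform law on $[\varepsilon^{-2/5},2\varepsilon^{-2/5}]$, and recenter. As $\varepsilon\to0$ the third moment tends to infinity, while $m$, $\sigma$ and $E|x_1|$ tend to their original values.

We return to the six-tap example of [1]. Its input switches between Gaussian sources S1 and S2, with means $1.5$ and $-0.1$. It remains in S1 with probability $\alpha=0.2$ and, as we read the description, in S2 with probability $\beta=0.8$. Since $\alpha+\beta=1$, the input is an i.i.d. mixture with weights $0.2$ and $0.8$. The spreads of the sources are given as $0.1$ and $0.01$, and are called variances. The outcome depends on that word, so we treat both interpretations.

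*The spreads are standard deviations.* For $n\le6$, outside an event of probability less than $4\cdot10^{-6}$, all S1 samples in a regressor lie in $[1,2]$ and all S2 samples lie in $[-0.15,-0.05]$. The equality case of Proposition 4 gives

$$|\gamma_n-(2\cdot0.8^n-0.6)|<10^{-5}.$$

Hence $\gamma_5\approx0.055$ and $\gamma_6\approx-0.076$. Six taps, the length used in [1], is exactly the first unstable length. The averaged recursion diverges, and for almost every $\theta_0$ the noise free algorithm satisfies $\theta_k/k\to\pm\mu|\gamma_6|\mathbf 1$ almost surely.

*The spreads are variances.* Here $-0.3462<m<-0.3461$ and $\gamma_n=m-2E[\bar s;S<0]$. Let $J$ count the S1 samples. Given $J=0$ and $S$, each sample is Gaussian with mean $S/n$, so

$$0\le E[\bar s;S>0\mid J=0]\le\Phi(-\sqrt n).$$

Also $E[\bar s\mid J=0]=1-2\Phi(1)=-0.68268\ldots$. For $j\geq1$,

$$P(S<0\mid J=j)=\Phi\Big(-\frac{1.6j-0.1n}{\sqrt{0.09j+0.01n}}\Big).$$

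For $j=1$ this is less than $0.005$ when $n=6$, and less than $0.0123$ when $n=7$. For $j\ge2$ it is less than $10^{-6}$ in both cases. Therefore

$$\gamma_6>-0.3462+2(0.2621)(0.6826)-2(0.3933)(0.005)-2\cdot10^{-6}>0.007,$$

$$\gamma_7<-0.3461+2(0.2098)(0.6868)+2(0.3671)(0.0123)+2\cdot10^{-6}<-0.04.$$

On this interpretation six taps are stable and seven diverge. The behavior reported in [1] agrees with the first interpretation.

Divergence was also observed in [1] over a range of $\alpha$ and $\beta$, where the input really is dependent. A sufficient condition for escape near the diagonal survives in that setting.

**Proposition 6:** Let $x_k$ be stationary and ergodic, and let $\nu_k\equiv0$. Suppose that for some $v>0$ and $0<\delta<1$,

$$\|f_{av}(\mathbf 1)+v\mathbf 1\|_\infty+2P(|X_0'\mathbf 1|\le\delta\|X_0\|_1)<\delta v.\tag{5.3}$$

If $\|\theta_0-r\mathbf 1\|_\infty<\delta r$, then with probability tending to one as $\mu\to0$, all entries of $\theta_k$ are at least $(1-\delta)(r+\mu vk)$ for all $k$. If $E|x_1|<\infty$ and $m\,Ex_1<0$, then (5.3) can be satisfied for all large $n$.

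**Proof:** Let $B_j$ be the indicator of $|X_j'\mathbf 1|\le\delta\|X_j\|_1$. By (5.3) and the ergodic theorem,

$$Z=\sup_{k\ge0}\Big\{\Big\|\sum_{j<k}\big(\operatorname{sgn}(X_j)\operatorname{sgn}(X_j'\mathbf 1)+v\mathbf 1\big)\Big\|_\infty+2\sum_{j<k}B_j-\delta vk\Big\}$$

is almost surely finite, and it does not depend on $\mu$. Put $r_k=r+\mu vk$, and suppose that $\|\theta_j-r_j\mathbf 1\|_\infty\le\delta r_j$ for $j<k$. Then $X_j'\theta_j$ has the sign of $X_j'\mathbf 1$ whenever $B_j=0$, so

$$\|\theta_k-r_k\mathbf 1\|_\infty\le\|\theta_0-r\mathbf 1\|_\infty+\mu Z+\mu\delta vk.$$

The induction continues on the event $\mu Z\le\delta r-\|\theta_0-r\mathbf 1\|_\infty$, whose probability tends to one.

For the last statement take $v=|m|$ and $\delta<|Ex_1|/E|x_1|$. By the ergodic theorem, the left side of (5.3) tends to zero as $n\to\infty$. ∎

Apply this to the stationary switching input with $0<\alpha,\beta<1$, six taps, and the first interpretation of the spreads. Let $\rho=(1-\alpha)/(2-\alpha-\beta)$ be the probability of S2. Each entry of $f_{av}(\mathbf 1)$ is within $10^{-5}$ of $1-2\rho+2\rho\beta^5$. With $\delta=0.1$, the probability in (5.3) is less than $4\cdot10^{-6}$. Proposition 6 therefore gives divergence throughout the open region

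$$2\rho(1-\beta^5)>1.001,$$

which contains $(\alpha,\beta)=(0.2,0.8)$.

## 6. CONCLUSION

For i.i.d. inputs satisfying Assumption 1, the entries of the averaged parameter error never move apart, and their mean can depart from the diagonal motion only while they are being drawn together. When ties have probability zero, this makes $\gamma>0$ necessary and sufficient for convergence in linear time, and it makes the 45° arms seen in [1] the only possible ones. Filters with at most four taps are stable for every such input, whereas five taps can be destabilized by bounded white noise of zero mean.

Two borderline matters are not settled here. For alphabets with ties, the criterion leaves the interval $|\gamma|\le\tau$ undecided. At $\gamma=\tau=0$, both linear convergence and linear divergence are excluded, but recurrence of the algorithm is not determined. For dependent inputs, only a sufficient condition for divergence has been obtained.
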